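\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\outcomes}{\mathcal{O}}

\begin{document}

\title{A Short Proof of Egalitarian Convergence in First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a utility-target auction, each bidder names the utility she wants and offers the rest of her value to the auctioneer. Hoy, Jain, and Wilkens showed that when such an auction over finitely many outcomes is repeated, and bidders adjust their targets in sufficiently small steps according to four behavioral axioms, the targets eventually stay as close as desired to the egalitarian equilibrium.

We give a short, self-contained proof. The original argument is an induction over utility levels, with witness outcomes and exponentially growing error bounds. We replace it with one inequality and one extremal choice. The inequality says that the losers together always ask for at least their egalitarian total. It implies that, in the limit of small steps, there is no lowest bidder among those who keep falling below their egalitarian utility, and so there are no such bidders at all.

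We state the axiom that winners experiment in the form that the original proof uses, under which no bidder is passed over forever. An example shows that the theorem fails under the weaker literal wording of that axiom.
\end{abstract}

\section{Introduction}

In 1986, Bernheim and Whinston~\cite{BW86} showed that a first-price auction over an abstract set of outcomes has efficient equilibria of a very simple form: each bidder subtracts one fixed amount from all of her values. There are typically many such equilibria, and a static analysis does not say which of them, if any, bidders will find.

Hoy, Jain, and Wilkens~\cite{HJW13} gave a dynamic answer. Suppose that the auction is repeated, that losers raise their bids, that winners try lowering theirs, and that the loser who is asking for the most utility is always the first to move. Their main result \cite[Theorem~6.4]{HJW13} is that, when bids change in small steps, they end up near the \emph{egalitarian equilibrium}, the envy-free equilibrium that is lexicographically best for the worst-off bidders. We give a simpler proof of this theorem.

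\paragraph{The Original Argument.} The proof in \cite[Appendix~A.3]{HJW13} groups bidders into levels by egalitarian utility and finds a witness outcome for each paying bidder. It assigns two exponential error allowances to each level and verifies them by an alternating induction, with a case analysis for each direction. It also relies on an earlier theorem on convergence to the envy-free set, which in turn needs a monotonicity lemma for that set.

\paragraph{An Extremal Argument.} Our proof starts from a one-line inequality: at any targets, the losers together ask for at least their egalitarian total. Now let the step size tend to zero, and call a bidder \emph{short} if her target keeps dropping below her egalitarian utility. When a short bidder $j$ drops to her lowest point, she has the largest target among the losers. By the inequality, another loser is then above her own egalitarian utility, while asking for no more than $j$. By the definition of the egalitarian equilibrium, this can only be at the expense of a short bidder who is lower still. Hence nobody is short.

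This argument needs no levels, witnesses, or error allowances. It also permits arbitrary tie-breaking and several welfare-maximizing outcomes. The explicit error bounds found in the original proof are not part of the theorem's statement, but for completeness we recover them from our lemmas in Appendix~\ref{app:rate}.

\paragraph{The Experimentation Axiom.} One hypothesis needs care. As worded in~\cite{HJW13}, the third axiom excuses a winner from lowering her bid whenever somebody else turns her into a loser, however briefly. A bidder can then be passed over forever, and the theorem is false (Appendix~\ref{app:example}). The original proof reads the axiom as saying that a bidder who no longer raises her bid will eventually lower it; see the last step in the proof of \cite[Lemma~A.1]{HJW13}. We use the same reading.

\paragraph{Related Work.} The closest work is~\cite{HJW13}, which contains the only earlier proof we know. We keep two of its ideas. The first is that the auction keeps returning to states without losers and that these states are envy-free; our Lemmas~\ref{lem:losers}(a) and~\ref{lem:run}(a) are versions of this. The second is that an unduly low target must be caused by a poorer bidder asking for too much. Our contribution is to reduce that idea to Lemma~\ref{lem:losers}(b), and to replace the induction by a limiting argument that appeals directly to the definition of the equilibrium.

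The static facts in Section~\ref{sec:static} are essentially known, and we prove them to be self-contained. The link between profit-target equilibria and bidder-optimal core payoffs goes back to Bernheim and Whinston~\cite{BW86}; see also Milgrom~\cite[Chapter~8]{M04}. A polytope of envy-free bids and its egalitarian point appear, for single-slot ad auctions, in~\cite{HJW12}. Lemma~\ref{lem:leximin} is an elementary property of the leximin order, close to the definition of max-min fairness~\cite{BG92,RL07}. More recently, Lahaie, Schaeffer, and Zhou~\cite{LSZ25} used simulations to study profit-target dynamics with richer feedback.

\section{Definitions and Preliminaries}

We work in the model of~\cite{HJW13}. There are $n$ bidders and a finite set $\outcomes$ of outcomes, and bidder $i$ has value $v_i(o)\geq0$ for outcome $o$. Let $M_i=\max_o v_i(o)$, let $W=\max_o\sum_i v_i(o)$, and fix an outcome $o^*$ of welfare $W$. Inequalities between vectors are coordinate-wise.

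\begin{definition}
In a \emph{utility-target auction}, bidder $i$ reports a valuation $\hat v_i$ and a target $\pi_i$, and thereby bids $b_i(o)=\max(\hat v_i(o)-\pi_i,0)$ for outcome $o$. The auctioneer selects an outcome $\hat o$ with the largest total bid. Bidder $i$ pays $b_i(\hat o)$ and has utility $u_i=v_i(\hat o)-b_i(\hat o)$.
\end{definition}

In~\cite{HJW13}, a tie goes to the outcome selected most recently. Our convergence proof works however ties are resolved.

\begin{definition}
Bids with selected outcome $\hat o$ are \emph{cooperatively envy-free (CEF)} if, for every outcome $o$,
\begin{equation}\label{eq:cef}
\sum_i\max\bigl(v_i(o)-b_i(o)-u_i,\,0\bigr)\leq\sum_i\bigl(b_i(\hat o)-b_i(o)\bigr).
\end{equation}
The \emph{leximin order} compares two vectors by sorting each in increasing order and comparing the results lexicographically. The \emph{egalitarian equilibrium} is the CEF pure-strategy equilibrium whose utility vector is largest in this order.
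\end{definition}

A bid is \emph{quasi-truthful} if $\hat v_i=v_i$. A profile of such bids is described by its target vector $\pi$. Put
\[F(\pi,o)=\sum_i\max(v_i(o),\pi_i).\]
The total bid for $o$ at $\pi$ is $F(\pi,o)-\sum_i\pi_i$, so \emph{the auctioneer selects an outcome that maximizes $F(\pi,\cdot)$}.

\section{Static Equilibrium Analysis}\label{sec:static}

We first locate the egalitarian equilibrium. Define
\[P=\{x\in\mathbb{R}^n : x\geq0 \text{ and } F(x,o)\leq W\text{ for all }o\in\outcomes\}.\]
This set is closed and contains $0$, and the constraint for $o^*$ forces $x_i\leq v_i(o^*)$ for all $i$. Thus $P$ is compact. Maximizing the smallest coordinate, then the second smallest, and so on, gives a leximin-maximal point of $P$. We fix one and call it $e$.

\begin{lemma}\label{lem:leximin}
If $x\in P$ and $x_i>e_i$, then $x_k<\min(e_k,x_i)$ for some bidder $k$. In particular, the only $x\in P$ with $x\geq e$ is $e$ itself.
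\end{lemma}

\begin{proof}
Suppose not, and put $\tau=x_i$. Then $\min(x_k,\tau)\geq\min(e_k,\tau)$ for all $k$, strictly for $k=i$. Sorting preserves both coordinate-wise order and sums, so the sorted vectors satisfy $\min(x^\uparrow_s,\tau)\geq\min(e^\uparrow_s,\tau)$ at every position $s$, strictly at some position. At the first strict position $s$ we have $e^\uparrow_s<\tau$ and $x^\uparrow_s>e^\uparrow_s$. The earlier entries of $e^\uparrow$ are also below $\tau$, so they equal those of $x^\uparrow$. Hence $x$ beats $e$ in the leximin order, a contradiction.
\end{proof}

The next proposition serves only to identify $e$ with the equilibrium defined above.

\begin{proposition}\label{prop:egal}
The utility vector of every CEF equilibrium lies in $P$. The bids $(v_i,e_i)$ with outcome $o^*$ form a CEF equilibrium with utility vector $e$, which is therefore egalitarian.
\end{proposition}

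\begin{proof}
In an equilibrium $u\geq0$, because a bidder can bid zero on everything. Adding $\sum_i(u_i+b_i(o))$ to both sides of~\eqref{eq:cef} gives $\sum_i\max(v_i(o),u_i+b_i(o))\leq\sum_iv_i(\hat o)\leq W$. Bids are nonnegative, so $u\in P$.

Now take the bids $(v_i,e_i)$. Since $e_i\leq v_i(o^*)$, the outcome $o^*$ gives utilities $e$ and attains the largest total bid, $R=W-\sum_ie_i$. No outcome gives bidder $i$ more than $e_i$ at these bids, so the left side of~\eqref{eq:cef} vanishes and the bids are CEF.

Suppose bidder $i$ could deviate and obtain $e_i+\eta$ with $\eta>0$. She would pay at least $\eta$ less than her original bid for the outcome then selected, so the largest total bid would be at most $R-\eta$. Hence the other bidders together bid at most $R-\eta$ for every outcome. Let $x$ be $e$ with coordinate $i$ increased by $\eta$. At $x$, each bid of $i$ is either zero or $\eta$ less than at $e$. Every total is therefore at most $R-\eta=W-\sum_kx_k$. This says that $x\in P$, contrary to Lemma~\ref{lem:leximin}.
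\end{proof}

\section{Dynamic Analysis}

As in~\cite{HJW13}, bidders in the repeated auction are quasi-truthful, keep their targets $\pi_i$ in $[0,M_i]$, and move one at a time.

\paragraph{Winners and Losers.} When the selected outcome is $o$, bidder $i$ is a \emph{winner} if $v_i(o)\geq\pi_i$, so that she receives her target. Otherwise she is a \emph{loser}.

\paragraph{Raising and Lowering Bids.} Fix a step size $\epsilon>0$. Bidder $i$ \emph{raises her bid} by decreasing her target to $\max(\pi_i-\epsilon,0)$, and \emph{lowers her bid} by increasing her target to $\min(\pi_i+\epsilon,M_i)$. The outcome is recomputed after each move. A \emph{run} is the resulting sequence of target vectors $\pi^0,\pi^1,\dots$, together with their selected outcomes. If the bidders stop moving, the last state is repeated forever.

\subsection{Axioms and Results}

We use the four axioms of~\cite{HJW13}, with the third read as explained in the introduction.
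\begin{itemize}
\item[(A1).] \emph{Losers raise.} Only losers raise their bids, and only winners lower them. A loser eventually raises her bid, unless the moves of others first make her a winner.
\item[(A2).] \emph{Losers go before winners.} If there is a loser, the next move is made by a loser.
\item[(A3).] \emph{Winners experiment.} A winner with $\pi_i<M_i$ eventually lowers her bid, unless she first becomes a loser and raises it.
\item[(A4).] \emph{Larger targets go first.} A loser who moves has the largest target among the losers, possibly with ties.
\end{itemize}

\begin{theorem}[Hoy, Jain, and Wilkens]\label{thm:main}
Fix the valuations. For every $\delta>0$ there is an $\epsilon_0>0$ such that every run with step size $\epsilon\leq\epsilon_0$ that satisfies (A1)--(A4) has $\|\pi^t-e\|_\infty\leq\delta$ for all sufficiently large $t$.
\end{theorem}

In particular, $\epsilon_0$ does not depend on the initial targets, the order of moves, or the tie-breaking rule.

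\subsection{Convergence Proof}

We need one lemma about a single auction and one about a single run.

\begin{lemma}\label{lem:losers}
Let $L$ be the set of losers at targets $\pi\geq0$.
\begin{enumerate}
\item[(a)] If $L$ is empty, then $\pi\in P$.
\item[(b)] In all cases, $\sum_{i\in L}\pi_i\geq\sum_{i\in L}e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be the selected outcome, which maximizes $F(\pi,\cdot)$. If $L$ is empty, this maximum is $\sum_iv_i(o)\leq W$, proving (a). Part (b) follows from
\[\sum_{i\in L}\pi_i+\sum_{i\notin L}v_i(o)=F(\pi,o)\geq F(\pi,o^*)\geq W\geq F(e,o)\geq\sum_{i\in L}e_i+\sum_{i\notin L}v_i(o).\qedhere\]
\end{proof}

A run visits only finitely many target vectors, because $\pi_i$ always differs from $0$, $M_i$, or $\pi^0_i$ by a multiple of $\epsilon$. Call a vector \emph{recurrent} if it is visited infinitely often. From some time on, only recurrent vectors are visited. The \emph{floor} $m_j$ of bidder $j$ is her smallest target in any recurrent vector.

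\begin{lemma}\label{lem:run}
Consider a run with step size $\epsilon$ that satisfies (A1)--(A4).
\begin{enumerate}
\item[(a)] Every recurrent vector $\pi$ satisfies $F(\pi,o)\leq W+\epsilon$ for all $o$.
\item[(b)] If $m_j<M_j$, then at some visit to a recurrent vector $\pi$, bidder $j$ is a loser and every loser $i$ has $\pi_i\leq\pi_j\leq m_j+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
While there are losers, (A1) and (A2) force one of them to move, which strictly decreases her (positive) target. This cannot continue forever, so states without losers occur at arbitrarily late times.

(a) Take a late visit to $\pi$, and look back to the most recent state without losers. Its target vector is in $P$ by Lemma~\ref{lem:losers}(a). The move out of that state, if any, increased each $F(\cdot,o)$ by at most $\epsilon$. Every later move decreased a target, and so did not increase $F(\cdot,o)$.

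(b) Wait until only recurrent vectors are visited. From then on $\pi_j\geq m_j$, with equality infinitely often. Bidder $j$ is a winner at arbitrarily late times, so by (A3) her target cannot stay at $m_j$ forever. Hence at some point it comes back down to $m_j$. Just before that move $\pi_j\leq m_j+\epsilon$, and by (A1) and (A4) she is a loser with the largest target among the losers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the theorem fails for some $\delta$. Then there are runs $r=1,2,\dots$ with step sizes $\epsilon_r\to0$, each having a recurrent vector $y^r$ with $\|y^r-e\|_\infty>\delta$. Let $m^r$ be the vector of floors in run $r$. Passing to a subsequence, assume that $y^r\to y\neq e$ and $m^r\to m$. By Lemma~\ref{lem:run}(a) and the definition of the floors, any limit $x$ of recurrent vectors, taken along a subsequence of these runs, satisfies
\begin{equation}\label{eq:limit}
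x\in P\qquad\text{and}\qquad x\geq m.
\end{equation}

Call bidder $k$ \emph{short} if $m_k<e_k$. If nobody were short, \eqref{eq:limit} would give $y\in P$ and $y\geq e$, and Lemma~\ref{lem:leximin} would force $y=e$. So we may choose a short bidder $j$ with $m_j$ as small as possible.

For large $r$ we have $m^r_j<e_j\leq M_j$, so Lemma~\ref{lem:run}(b) supplies a recurrent vector $x^r$ and a set of losers containing $j$. Passing to a further subsequence, assume that this set is always the same set $L$ and that $x^r\to x$. Taking limits in Lemmas~\ref{lem:run}(b) and~\ref{lem:losers}(b) gives
\[x_i\leq m_j\ \text{ for all }i\in L,\qquad\text{and}\qquad\sum_{i\in L}x_i\geq\sum_{i\in L}e_i.\]
Since $j\in L$ and $x_j\leq m_j<e_j$, some $i\in L$ has $x_i>e_i$. By~\eqref{eq:limit} and Lemma~\ref{lem:leximin}, there is then a bidder $k$ with
\[m_k\leq x_k<\min(e_k,x_i)\leq\min(e_k,m_j).\]
So $k$ is short and $m_k<m_j$, contradicting the choice of $j$.
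\end{proof}

We did not assume that $e$ is unique. Uniqueness follows, because the theorem holds for every choice of $e$, and runs satisfying the axioms exist for every $\epsilon$: whenever there are no losers, let the bidders with $\pi_i<M_i$ take turns in cyclic order.

\section{Conclusion and Open Questions}

Convergence to the egalitarian equilibrium rests on two properties of the auction. Targets that everybody receives lie in $P$, and the losers as a group never ask for less than their egalitarian total. Given these, the leximin property of $e$ is enough to finish the proof. The argument leaves two quantitative questions unanswered.
\begin{enumerate}
\item \emph{How small must the steps be?} Appendix~\ref{app:rate} shows that $\epsilon\leq4^{-n}\delta$ suffices. Is an exponential dependence on $n$ necessary?
\item \emph{How long does convergence take?} The axioms allow arbitrary delays. What is the worst case when winners experiment in a fixed cyclic order?
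\end{enumerate}

\appendix
\section{Supplementary Proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Wording of the Third Axiom}\label{app:example}

Taken literally, the third axiom of~\cite{HJW13} is satisfied as soon as another bidder's move turns the winner into a loser, even if she never moves herself. We show that this is too weak for convergence.

Take two outcomes and three bidders, with $v_1=v_2=(2,0)$ and $v_3=(0,3)$, and let ties go to the most recent outcome. Here $P=\{x\geq0: x_1+x_2\leq1,\ x_3=0\}$, so $e=(\frac12,\frac12,0)$. Start at $(\frac12,\frac14,0)$ with any $\epsilon<\frac14$. At states without losers, let bidders 1 and 3 take turns lowering their bids. As long as bidder 2 does not move, the total bids for the two outcomes are $\frac{15}{4}-\pi_1$ and $3-\pi_3$.

When bidder 3 lowers her bid, she becomes the only loser and undoes her move. When bidder 1 lowers hers, nobody loses unless $\pi_1$ passes $\frac34$. In that case the second outcome is selected, and bidders 1 and 2 both lose. Bidder 1 has the larger target, so she raises her bid until $\pi_1\in[\frac34-\epsilon,\frac34)$, when everybody wins again.

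Thus bidder 2 is made a loser, and then a winner, infinitely often by the moves of bidder 1. The run satisfies (A1), (A2), (A4), and the literal third axiom, but $\pi_2=\frac14$ forever.

\subsection{Explicit Error Bounds}\label{app:rate}

Our lemmas also give the constants in \cite[Appendix~A.3]{HJW13}. For this we follow the plan of that proof. The set $S$ below plays the role of a witness outcome, or of a bottleneck link in max-min fair flow control~\cite{BG92}.

\begin{proposition}
For a bidder $j$, let $p=|\{i:e_i<e_j\}|$ and $q=|\{i:e_i=e_j\}|$. In a run with step size $\epsilon$ that satisfies (A1)--(A4), every recurrent vector $\pi$ has
\[e_j-2^{2p}\epsilon\leq\pi_j\leq e_j+2^{2p+q}\epsilon.\]
\end{proposition}

\begin{proof}
Let $D_i$ and $U_i$ be the largest values of $\max(e_i-\pi_i,0)$ and $\max(\pi_i-e_i,0)$, respectively, over recurrent vectors $\pi$. We claim that, for every $j$,
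\begin{equation}\label{eq:rec}
D_j\leq\epsilon+\sum_{i:\,e_i<e_j}U_i\qquad\text{and}\qquad U_j\leq\epsilon+\sum_{i:\,e_i\leq e_j}D_i.
\end{equation}

For the first inequality we may assume $D_j>\epsilon$, so that $m_j=e_j-D_j<M_j$. Take the vector $\pi$ from Lemma~\ref{lem:run}(b), and let $L$ be its set of losers. By Lemma~\ref{lem:losers}(b),
\[0<D_j-\epsilon\leq e_j-\pi_j\leq\sum_{i\in L\setminus\{j\}}(\pi_i-e_i).\]
Each positive term on the right has $e_i<\pi_i\leq\pi_j<e_j$, as required.

For the second, note that $F(x,o)$ is the maximum of $\sum_{i\in S}x_i+\sum_{i\notin S}v_i(o)$ over sets $S$ of bidders. Form $z$ from $e$ by adding $\eta$ to coordinate $j$ and subtracting $\eta$ from every coordinate larger than $e_j$. For small $\eta>0$ we have $z\geq0$, and $z\notin P$ by Lemma~\ref{lem:leximin}. So $z$ violates one of the finitely many inequalities $\sum_{i\in S}x_i+\sum_{i\notin S}v_i(o)\leq W$, and for small $\eta$ this inequality must be tight at $e$. Then $\sum_{i\in S}z_i>\sum_{i\in S}e_i$, so $S$ contains $j$ and no bidder with $e_i>e_j$. Tightness and Lemma~\ref{lem:run}(a) give $\sum_{i\in S}(\pi_i-e_i)\leq\epsilon$ for every recurrent $\pi$, which proves the second inequality.

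Finally, list the $2n$ numbers $D_i,U_i$ in increasing order of $e_i$, putting all the $D$'s before the $U$'s among bidders with equal $e_i$. Let $T_s$ be $\epsilon$ plus the sum of the first $s$ entries. By~\eqref{eq:rec}, entry $s+1$ is at most $T_s$, so $T_s\leq2^s\epsilon$. Again by~\eqref{eq:rec}, $D_j\leq T_{2p}$ and $U_j\leq T_{2p+q}$.
\end{proof}

\end{document}
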